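\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Sub-sampled Cubic Regularization with\\
Near-Optimal Data-Dependent Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cubic regularization for a non-convex average of $n$ functions. The best known sample complexity, of order $n+n^{3/4}\eps^{-3/2}$, describes all components by a single, known Lipschitz constant. We give a sub-sampled method that is told no smoothness constant and needs a Lipschitz Hessian only for the average. On every run it returns an approximate second-order critical point within $O(\eps^{-3/2})$ iterations. Its expected number of component evaluations is governed by the cover and packing numbers of the sets of components whose Hessians vary quickly. Up to logarithmic factors, this count never exceeds the best known bound, and it can be smaller by a factor of $n$. We prove a lower bound for randomized algorithms that matches it up to logarithmic factors, for all cover and packing numbers that can occur. For components with Lipschitz Hessians, the leading term depends on the $2/5$-power mean of their constants.
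\end{abstract}

\section{Introduction}

This paper is concerned with finding approximate critical points of
\begin{equation}
f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d,
\end{equation}
where the $f_i$ are twice continuously differentiable and need not be convex. We write $H_i=\nabla^2f_i$ and $H=\nabla^2f$, and let $\Delta$ bound the initial gap to $\inf f$. One \emph{evaluation} returns $f_i(x)$, $\nabla f_i(x)$ and $H_i(x)$ for one index and one point. A \emph{full pass} evaluates all $n$ components at one point.

Cubic regularization \cite{NP06,CGT11} computes its steps from the model
\begin{equation}\label{eq:model}
m_t(s):=g_t^\top s+\frac12s^\top B_ts+\frac\sigma3\norm{s}^3 .
\end{equation}
With exact derivatives and a $\kappa$-Lipschitz Hessian, it reaches $\norm{\nabla f}\le\eps$ in $O(\sqrt\kappa\Delta\eps^{-3/2})$ iterations, which is optimal \cite{CDHS20}. Kohler and Lucchi \cite[Theorem 17]{KL17} showed that the order $\eps^{-3/2}$ survives when $g_t$ and $B_t$ are sub-sampled, provided that both estimates are accurate in every iteration. Their sample sizes depend on Lipschitz constants and on the length of a step that has not yet been computed. Their acceptance test also uses all $n$ function values in each iteration.

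Variance reduction has since lowered the total number of evaluations to
\begin{equation}\label{eq:sota}
O\big(n+n^{3/4}\sqrt{\kappa_{\rm ms}}\,\Delta\eps^{-3/2}\big)
\quad\text{if}\quad
\frac1n\sum_i\norm{H_i(x)-H_i(y)}^2\le\kappa_{\rm ms}^2\norm{x-y}^2 ,
\end{equation}
and Wu et al.\ \cite{Wu26} proved that this is the minimax rate for a given $\kappa_{\rm ms}$. Two difficulties remain. (1) One constant can describe a dataset poorly. If a single component is not quadratic, Eq.~\ref{eq:sota} promises no saving over a full pass per iteration, although only that component ever needs a second evaluation. (2) A method that treats the components differently must first find out which of them are difficult, and the answer can depend on the location and on the length scale.

We address both by giving each component a trust radius that is learned during the run. Our contributions are as follows.
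\begin{itemize}
\item We obtain the $O(\sqrt\kappa\Delta\eps^{-3/2})$ iteration bound on every run, with a second-order guarantee. No accuracy condition is assumed and no constant is known. The components need only be $C^2$.
\item We bound the expected number of evaluations by $\widetilde O(n+N+nJ)$, where $N$ and $J$ are defined for every finite sum through a cover number and a packing number (Theorem~\ref{t:main}). This recovers Eq.~\ref{eq:sota} up to logarithms and improves on it by up to a factor of $n$.
\item We show that $\Omega(n+N+nJ)$ evaluations are necessary (Theorem~\ref{t:lower}).
\item For every list of Hessian Lipschitz constants, we determine the complexity up to logarithms, both when the constants are known and when they are not.
\end{itemize}

\section{Related work}

\paragraph{Sampling techniques for first-order methods.}
SPIDER and PAGE \cite{Fang18,Li21} use $O(n+\sqrt n\,\eps^{-2})$ gradients, which is optimal even under individual smoothness \cite{Peng26}. Importance sampling with known constants gives bounds in terms of their average \cite{HR19,Tyurin22}. Sampling distributions can also be learned online \cite{ES20,ZLK22}. Such methods choose one distribution per iteration for the gradient estimator. Our scheme instead learns over what distance a quadratic model of each component remains usable.

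\paragraph{Second-order methods.}
Zhou, Xu and Gu \cite{ZXG19} used Taylor expansions as control variates and obtained $\widetilde O(n+n^{4/5}\eps^{-3/2})$ evaluations. The exponent $3/4$ is due to Shen et al.\ \cite{Shen19}, and Zhou and Gu \cite{ZG22} made it dimension-free. Lower bounds were first given in \cite{EKZ22}. The closest work is that of Wu et al.\ \cite{Wu26}, who prove Eq.~\ref{eq:sota} without logarithms for first-order criticality, together with a matching lower bound.\footnote{A bound of $n+\widetilde O(\sqrt n\,\eps^{-3/2})$ is stated in \cite{PKT25} under an additional Lipschitz condition on the gradients. We do not use it as a benchmark because it conflicts with the instance at the end of Appendix~\ref{app:lower}.} Under a bound on the gradient variance there are also rates independent of $n$ \cite{Trip18,ZG20}. We make no such assumption.

\paragraph{Cubic regularization and trust region methods.}
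Several ingredients of our method are known. Exact function values safeguard random models in \cite{BSV14,CS18}, and whole epochs in \cite{Wu26}. Separate radii for the terms of a sum appear in structured trust region methods \cite{CGST96}. Turning a lack of progress into a witness against a working hypothesis follows \cite{CDHS17}. Our estimator combines the control variate of \cite{ZXG19} with nested reference points \cite{ZXG18}, arranged as in a binary counter. Our lower bound uses the gated chain of \cite{Peng26,Wu26}, which builds on \cite{CDHS20}; we replace its biased sign table by orthogonal pieces with arbitrary weights. To our knowledge, the rule for learning the radii and the characterization by covers and packings are new.

\section{Formulation}

The method runs in \emph{phases}. Within a phase, the penalty $\sigma$, the maximal step length $h:=\sqrt{\eps/(3\sigma)}$ and the radii $\rho_1,\dots,\rho_n\in(0,\infty]$ are fixed. The iterates of the current phase are $x_0,x_1,\dots$, and all evaluations are stored until it ends. An \emph{iteration} is one minimization of Eq.~\ref{eq:model}.

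\subsection{Objective function}

If $t$ is zero or a power of two, we make a full pass and set $g_t=\nabla f(x_t)$ and $B_t=H(x_t)$. Otherwise $R<t<2R$ for a power of two $R\ge2$. Let $w(t)$ be the largest power of two dividing $t$, and let $t^-:=t-w(t)$. Define
\[
D_{i,t}:=H_i(x_t)-H_i(x_{t^-}),\qquad
q_{i,t}:=\nabla f_i(x_t)-\nabla f_i(x_{t^-})-H_i(x_{t^-})(x_t-x_{t^-}).
\]
We put each index $i$ into a sample $S_t$ independently, with probability
\begin{equation}\label{eq:prob}
p_{i,t}:=\min\Big\{1,\frac{\gamma_R\,w(t)h}{\min\{\rho_i,Rh\}}\Big\},\qquad
\gamma_R:=768\sqrt{(\log_2R)^3(1+\log n)\log\big(4(d+1)R^2\big)} .
\end{equation}
At a cost of at most $2|S_t|$ evaluations, we then form
\begin{equation}\label{eq:est}
g_t:=g_{t^-}+B_{t^-}(x_t-x_{t^-})+\frac1n\sum_{i\in S_t}\frac{q_{i,t}}{p_{i,t}},
\qquad
B_t:=B_{t^-}+\frac1n\sum_{i\in S_t}\frac{D_{i,t}}{p_{i,t}} .
\end{equation}
The \emph{ancestors} of $t$ are $\mathcal A(t):=\{t,t^-,(t^-)^-,\dots\}\cap(R,2R)$. There are at most $\log_2R$ of them. We set $\mathcal A(t):=\emptyset$ if $t$ is zero or a power of two.

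\subsection{Algorithm}

A time $t$ is \emph{on schedule} if $f(x_t)\le f(x_0)-t\eps h/12$, and \emph{late} otherwise. It is \emph{accurate} if
\begin{equation}\label{eq:acc}
\norm{g_t-\nabla f(x_t)}+h\norm{B_t-H(x_t)}\le\eps/24 .
\end{equation}
Algorithm~\ref{alg} checks the schedule only at powers of two. When a check fails, it locates a single step that fell behind. If that step does not end at an approximate critical point, then either the penalty was too small or the estimates were inaccurate. In the second case it looks for the components responsible.

\begin{definition}[Certificate]\label{d:cert}
For $R<a<2R$, let $\beta_{i,a}:=\frac12\big(\norm{D_{i,a}}+\norm{q_{i,a}}/(w(a)h)\big)$. A certificate at time $a$ consists of a number $\rho\ge2w(a)h$ and a non-empty set $S$ such that
\[
\min\{\rho_i,Rh\}=\rho\quad\text{and}\quad
\beta_{i,a}>\frac{2n\eps}{\rho}\sqrt{\frac2{|S|}}\qquad\text{for all }i\in S .
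\]
\end{definition}
A certificate, if one exists, is found by sorting the $\beta_{i,a}$ within each value of $\rho$.

\begin{algorithm}[t]
\caption{Sub-sampled cubic regularization with learned radii}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} starting point $x$, tolerance $\eps>0$, and $\sigma_0>0$. Set $\sigma\leftarrow\sigma_0$ and $\rho_i\leftarrow\infty$ for all $i$.
\LOOP
\STATE Start a phase with $x_0\leftarrow x$ and $h\leftarrow\sqrt{\eps/(3\sigma)}$.
\FOR{$t=0,1,2,\dots$}
\STATE If $t$ is zero or a power of two, make a full pass, and leave the for-loop if $t$ is late.
\STATE Form $g_t,B_t$, and compute a step $s_t$ that satisfies A\ref{a:step}.
\STATE Set $x_{t+1}\leftarrow x_t+s_t/\max\{1,\norm{s_t}/h\}$.
\ENDFOR
\STATE If the loop was left at time $1$, set $t\leftarrow0$. If it was left at time $2R$, bisect $[R,2R]$ with full passes to find $t$ such that $t$ is on schedule and $t+1$ is late.
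\STATE If $\norm{\nabla f(x_{t+1})}\le\eps$ and $H(x_{t+1})\succeq-\sqrt{\sigma\eps}\,I$, \textbf{return} $x_{t+1}$.
\IF{$t$ is accurate}
\STATE Set $\sigma\leftarrow4\sigma$.
\ELSIF{some $a\in\mathcal A(t)$ has a certificate}
\STATE Choose one certificate $(\rho,S)$ and set $\rho_i\leftarrow\rho/2$ for all $i\in S$.
\ENDIF
\STATE Set $x\leftarrow x_t$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The bisection keeps its left endpoint on schedule and its right endpoint late. Its left endpoints are exactly $R$ and the elements of $\mathcal A(t)$, so the tests that follow it need no further evaluations. We call the index $t$ found in this way the \emph{length} of the phase.

\subsection{Approximate model minimization}

\begin{assumption}[Approximate model minimizer]\label{a:step}
Each step satisfies
\[
s_t^\top g_t+s_t^\top B_ts_t+\sigma\norm{s_t}^3=0,\qquad s_t^\top B_ts_t+\sigma\norm{s_t}^3\ge0 .
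\]
If $\norm{s_t}<h$, then also $\norm{\nabla m_t(s_t)}\le\sigma h^2$ and $B_t\succeq-\sigma hI$.
\end{assumption}
The displayed conditions are those of \cite{CGT11,KL17}, and they hold for the minimizer over any Krylov subspace. A global minimizer $s$ satisfies the whole assumption, since $(B_t+\sigma\norm sI)s=-g_t$ and $B_t+\sigma\norm sI\succeq0$ \cite{CGT11}.

\section{Theoretical analysis}

We first define the quantities that measure the difficulty of a finite sum. We then analyze the sampling scheme, derive the complexity bound, and show that it is nearly optimal. All proofs are in the Appendix.

\subsection{Assumptions}

\begin{assumption}[Continuity]\label{a:cont}
Each $f_i$ is in $C^2(\R^d)$, and the Hessian $H$ of the average is $\kappa$-Lipschitz in the spectral norm, with $\kappa>0$. The value of $f$ at the starting point exceeds $\inf f$ by at most $\Delta>0$.
\end{assumption}
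We use the abbreviations
\[
\ell:=\Delta/\eps,\qquad r_*:=\sqrt{\eps/\kappa},\qquad K:=\ell/r_*=\sqrt\kappa\,\Delta\eps^{-3/2}.
\]
Here $\ell$ is the greatest length of a path along which $f$ can fall with slope $\eps$.

\begin{definition}[Rough sets]\label{d:rough}
For $S\subseteq\{1,\dots,n\}$ and $r>0$, let
\[
\omega_S(r):=\sup_{\norm{x-y}\le r}\Big(\sum_{i\in S}\norm{H_i(x)-H_i(y)}^2\Big)^{1/2}\in[0,\infty].
\]
The set $S$ is $r$-rough if $\omega_S(r)>n\eps/r$. The cover number $\tau(r)$ is the smallest size of a set that meets every $r$-rough set. The packing number $\nu(r)$ is the largest number of pairwise disjoint $r$-rough sets. Finally,
\begin{equation}\label{eq:NJ}
N:=\sup_{r\ge r_*}\ \tau(r)\,\frac{\ell}{r},\qquad
J:=\sup_{r\ge r_*}\ \min\Big\{\nu(r),\frac\ell r\Big\}.
\end{equation}
\end{definition}
Thus $\tau(r)$ is the number of components that must be removed before the rest obey a mean-square bound at scale $r$. The term $N$ is the cost of evaluating that many components once per distance $r$. The term $J$ will count the full passes needed to discover them. Both $\tau$ and $\nu$ are non-decreasing and $\nu\le\tau\le n$. In particular $N\le nK$ and $J\le\min\{n,K\}$.

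\subsection{Sampling Conditions}

The radii may be far too large, so Eq.~\ref{eq:acc} need not hold. However, a violation usually leaves a certificate behind.

\begin{lemma}[Deviation bound]\label{l:dev}
Conditionally on everything before a phase, the following holds with probability at least $1/2$: every time $t$ of that phase either is accurate or has an ancestor with a certificate.
\end{lemma}

Moreover, acting on certificates never selects many more components than an optimal cover would.

\begin{lemma}[Learned radii]\label{l:radii}
Fix $r>0$, and consider all sets $S$ whose radii are set to $r$ during a run. They are pairwise disjoint, there are at most $\nu(r)$ of them, and their total size is at most $2\tau(r)$.
\end{lemma}

\subsection{Convergence Analysis}

Throughout this section A\ref{a:step} and A\ref{a:cont} hold, and $\sigma_0\le\kappa$. For a larger $\sigma_0$, replace $\kappa$ by $\sigma_0$.

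\subsubsection{Preliminary Results}

\begin{lemma}[Decrease or criticality]\label{l:step}
If $t$ is accurate and $\sigma\ge8\kappa$, then $f(x_{t+1})\le f(x_t)-\eps h/12$, or $x_{t+1}$ passes the stopping test of Algorithm~\ref{alg}.
\end{lemma}

\begin{lemma}[Bounded penalty and path length]\label{l:path}
Every phase ends, and $\sigma<32\kappa$ and $h>r_*/10$ hold throughout. The phase lengths $t$ satisfy $\sum th\le12\ell$ and $\sum t\le120K$, where the sums run over all phases.
\end{lemma}

Long phases are therefore few. Short phases that end with a certificate are limited by the packing number. Put $L:=1+\log_2(1+120K)$.

\begin{lemma}[Number of phases]\label{l:phases}
At all times $\sum_i1/\rho_i\le20LN/\ell$. The number $P$ of phases satisfies
\[
\E P\le2\big(4+\log_4(\kappa/\sigma_0)+120(J+1)+LJ\big).
\]
\end{lemma}

\subsubsection{Worst-case complexity}

\begin{framed}
\begin{theorem}[Iteration and sample complexity]\label{t:main}
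Let A\ref{a:step} and A\ref{a:cont} hold, and let $\sigma_0\le\kappa$. On every run, Algorithm~\ref{alg} stops after at most
\[
240\sqrt\kappa\,\Delta\eps^{-3/2}+4+\log_4(\kappa/\sigma_0)
\]
iterations, and returns a point $x$ with $\norm{\nabla f(x)}\le\eps$ and $H(x)\succeq-6\sqrt{\kappa\eps}\,I$. Its expected number of evaluations, including all full passes, is at most
\[
C\vartheta^{6}\,(n+N+nJ),\qquad \vartheta:=\log(2+n+d+K+\kappa/\sigma_0),
\]
where $C$ is an absolute constant.
\end{theorem}
\end{framed}
The algorithm uses none of $\kappa$, $\Delta$, $\tau$ and $\nu$. Below, $\widetilde O$ hides powers of $\vartheta$.

\subsection{Lower bounds}

Consider any randomized algorithm that chooses indices and points adaptively and makes at most $Q$ evaluations. It \emph{solves} a class of problems if, on each member, its output satisfies $\norm{\nabla f}\le\eps$ with probability at least $2/3$. It may know the class, and the starting point is $0$. By Markov's inequality, Theorem~\ref{t:main} yields an algorithm of this kind.

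For numbers $\kappa_1,\dots,\kappa_n\ge0$, let
\[
\bar\kappa_{2/5}:=\Big(\frac1n\sum_i\kappa_i^{2/5}\Big)^{5/2},\qquad
N_{2/5}:=n^{3/4}\sqrt{\bar\kappa_{2/5}}\;\Delta\eps^{-3/2}.
\]
Let $J_{\rm Lip}$ be the value of $J$ obtained by using $r(\sum_{i\in S}\kappa_i^2)^{1/2}$ in place of $\omega_S(r)$ in Definition~\ref{d:rough}.

\begin{framed}
\begin{theorem}[Lower bounds]\label{t:lower}
There are absolute constants $c,C>0$ with the following property. Fix $n,\kappa,\Delta,\eps$, and consider problems satisfying A\ref{a:cont} in a dimension $d\ge Cn(1+K)\log(2+nK)$.
\begin{enumerate}
\item[(i)] Let $\tau,\nu,N,J$ belong to an arbitrary problem, of any dimension, that satisfies A\ref{a:cont}. Solving all problems whose cover and packing numbers are at most $\tau(r)$ and $\nu(r)$ for every $r$ requires
\[Q\ge c\,(n+N+nJ).\]
\item[(ii)] Let $\kappa_1,\dots,\kappa_n\ge0$ have mean $\kappa$. Solving all problems in which each $H_i$ is $\kappa_i$-Lipschitz requires
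\[Q\ge c\,\big(n+N_{2/5}/(1+\log n)^{5/4}\big).\]
If the constants may be assigned to the components in any order, then also $Q\ge c\,nJ_{\rm Lip}$.
\end{enumerate}
\end{theorem}
\end{framed}
Every problem in part (ii) has $J\le J_{\rm Lip}$ and, by Corollary~\ref{c:classes}, $N\le N_{2/5}$. Hence, up to logarithms, Algorithm~\ref{alg} does as well as the best method that is given the unordered list of constants. If their order is given too, Appendix~\ref{app:classes} shows how to initialize the radii so that $\widetilde O(n+N_{2/5})$ evaluations suffice.

\section{Examples}

The following bounds all apply to the same algorithm, without tuning.

\begin{corollary}\label{c:classes}
Let A\ref{a:cont} hold.
\begin{enumerate}
\item[(a)] If the mean-square condition in Eq.~\ref{eq:sota} holds after $m\ge0$ fixed terms are deleted from its sum, then
$N+nJ\le2n^{3/4}\sqrt{\kappa_{\rm ms}}\Delta\eps^{-3/2}+m(K+n)$.
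\item[(b)] If every $\nabla f_i$ is $\kappa_g$-Lipschitz, then $N+nJ\le4\sqrt n\,\kappa_g\Delta\eps^{-2}$.
\item[(c)] If each $H_i$ is $\kappa_i$-Lipschitz, then $N\le N_{2/5}$ and $J\le\min\{n,N_{2/5}^{4/9}\}$.
\end{enumerate}
\end{corollary}

\paragraph{Heavy tails.}
Suppose the smallest Lipschitz constants of the $H_i$ are $\kappa_1i^{-3}$, in an unknown order, and let $\kappa$ be their mean. Then $\kappa\asymp\kappa_1/n$ and $\kappa_{\rm ms}\ge\kappa_1/\sqrt n$, so the bound in Eq.~\ref{eq:sota} is at least of order $nK$. Part (c) gives $\widetilde O(n+K+nK^{4/9})$. For $K\ge n^{9/5}$ this saves a factor of $n$, up to logarithms. For logistic regression with features $a_i$ and a regularizer with Lipschitz Hessian, $\kappa_i=O(1+\norm{a_i}^3)$. Our leading term is then controlled by the empirical $6/5$-th moment of $\norm{a_i}$, whereas bounding $\kappa_{\rm ms}$ from the same constants uses the sixth moment.

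\paragraph{Difficulty that depends on the location.}
Suppose all but $m$ unknown components are quadratic. Let the other Hessians be $(n\kappa/s)$-Lipschitz, and let at most $s\le m$ of them differ between any two points. Then $\omega_S(r)\le n\kappa r/\sqrt s$, so no set is $r$-rough for $r\le s^{1/4}r_*$. Hence $N\le mK/s^{1/4}$ and $J\le m$. This bound on $N$ is smaller than the leading term of Eq.~\ref{eq:sota}, with $\kappa_{\rm ms}=\kappa\sqrt{n/s}$, by a factor of $n/m$. It is also smaller than $N_{2/5}$ by a factor of $(m/s)^{1/4}$.

\section{Conclusion}

Sub-sampled cubic regularization can keep its optimal iteration bound while learning how often each component has to be evaluated. In high dimension, the cover and packing numbers of the rough sets determine the resulting sample complexity up to logarithmic factors. We have not optimized these factors or the constants, and for equal, known Lipschitz constants the first-order bound of \cite{Wu26} is better by a polylogarithmic factor. Our bounds count evaluations rather than arithmetic or memory, and we do not study local rates. Lower bounds for $d\ll n$ are left open.

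\appendix
\section{Appendix}

\subsection{Concentration Inequalities and Sampling Schemes}

We use the following case of the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp12}. If $X_1,\dots,X_n$ are independent, centered, symmetric matrices of order $d+1$ with $\norm{X_i}\le c_i$, then for $y>0$,
\begin{equation}\label{eq:hoeff}
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge y\Big)\le2(d+1)\exp\Big(-\frac{y^2}{8\sum_ic_i^2}\Big).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:dev}}]
Consider a time $R<a<2R$ that the phase reaches, and condition on everything before $S_a$ is drawn. This fixes $x_a$ and $x_{a^-}$, and so determines whether $a$ has a certificate. Suppose it has none. Put $r=w(a)h$ and
\[
X_i:=\frac1n\Big(\frac{\mathbf 1[i\in S_a]}{p_{i,a}}-1\Big)
\begin{pmatrix}rD_{i,a}&q_{i,a}\\ q_{i,a}^\top&0\end{pmatrix},\qquad
W_a:=\sum_iX_i=:\begin{pmatrix}rZ_a&z_a\\ z_a^\top&0\end{pmatrix}.
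\]
The $X_i$ are independent and centered, and $X_i=0$ if $p_{i,a}=1$. Write $\bar\rho_i=\min\{\rho_i,Rh\}$ and $u_i=\beta_{i,a}\bar\rho_i/(2n\eps)$. If $p_{i,a}<1$, then $\bar\rho_i>\gamma_Rr\ge2r$ and
\[
\norm{X_i}\le\frac{2r\beta_{i,a}}{np_{i,a}}=\frac{4\eps u_i}{\gamma_R}.
\]
Every finite radius lies in $h\,2^{\mathbb Z}$, since $h$ changes only by halving. Thus $\bar\rho_i$ takes at most $\log_2R$ values in $[2r,Rh]$. Among the indices that share one such value, the $m$-th largest $u_i^2$ is at most $2/m$, because otherwise the $m$ largest would form a certificate. Hence
\[
\sum_{i:\,p_{i,a}<1}u_i^2\le2(1+\log n)\log_2R .
\]
Apply Eq.~\ref{eq:hoeff} with $y=\eps/(48\log_2R)$. Since $48^2\cdot8\cdot32=768^2$, the choice of $\gamma_R$ gives
\[
\Pr\Big(\norm{W_a}\ge\frac{\eps}{48\log_2R}\Big)\le\frac1{2R^2}.
\]
There are fewer than $R$ times in $(R,2R)$, and $\sum_{R=2,4,8,\dots}1/(2R)=1/2$. So with probability at least $1/2$, every sampled time $a$ without a certificate has $\norm{W_a}\le\eps/(48\log_2R)$.

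Let $e_t=g_t-\nabla f(x_t)$ and $E_t=B_t-H(x_t)$. Both vanish when $t$ is zero or a power of two. Otherwise Eq.~\ref{eq:est} gives $E_t=E_{t^-}+Z_t$ and $e_t=e_{t^-}+E_{t^-}(x_t-x_{t^-})+z_t$. By induction,
\[
E_t=\sum_{a\in\mathcal A(t)}Z_a,\qquad e_t=\sum_{a\in\mathcal A(t)}\big(z_a+Z_a(x_t-x_a)\big).
\]
An ancestor $a$ arises from $t$ by clearing low binary digits. Therefore $t-a\le w(a)-1$ and $\norm{x_t-x_a}\le(w(a)-1)h$. It follows that
\[
\norm{e_t}+h\norm{E_t}\le\sum_{a\in\mathcal A(t)}\big(\norm{z_a}+w(a)h\norm{Z_a}\big)\le2\sum_{a\in\mathcal A(t)}\norm{W_a}.
\]
On the event above, this is at most $\eps/24$ whenever no ancestor has a certificate.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:radii}}]
Let $(2r,S)$ be a certificate at time $a$, so that $\norm{x_a-x_{a^-}}\le w(a)h\le r$. We have
\[
\frac{\norm{q_{i,a}}}{w(a)h}\le\int_0^1\norm{H_i\big(x_{a^-}+\theta(x_a-x_{a^-})\big)-H_i(x_{a^-})}\,d\theta .
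\]
Minkowski's inequality then gives $(\sum_{i\in S'}\beta_{i,a}^2)^{1/2}\le\omega_{S'}(r)$ for every set $S'$. If $S'\subseteq S$ and $|S'|\ge|S|/2$, the left side exceeds $n\eps/r$ by Definition~\ref{d:cert}. So every such $S'$, including $S$, is $r$-rough.

An update strictly decreases each radius that it touches. Hence no index receives the value $r$ twice, and the sets in question are disjoint. As they are $r$-rough, there are at most $\nu(r)$ of them. Finally, let $T$ be a cover of size $\tau(r)$. The set $S\setminus T$ is not $r$-rough, so $|S\cap T|>|S|/2$. Summing over the disjoint sets bounds their total size by $2\tau(r)$.
\end{proof}

\subsection{Convergence Analysis}

\subsubsection{Preliminary results}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:step}}]
We drop the index $t$. Since $\sigma h^2=\eps/3$ and $\sigma\ge8\kappa$, we have $\kappa h^2\le\eps/24$. Accuracy then gives
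\[
\eta:=\norm e+h\norm E+\kappa h^2\le\eps/12 .
\]
Suppose first that $\norm s\ge h$, and put $\theta=h/\norm s\le1$. By A\ref{a:step}, $g^\top s\le0$ and
\[
\theta g^\top s+\frac{\theta^2}2s^\top Bs=\Big(\theta-\frac{\theta^2}2\Big)g^\top s-\frac{\theta^2}2\sigma\norm s^3\le-\frac{\sigma h^3}2=-\frac{\eps h}6 .
\]
Taylor's theorem yields $f(x+\theta s)-f(x)\le-\eps h/6+h\eta\le-\eps h/12$.

Suppose now that $\norm s<h$. As $g+Bs=\nabla m(s)-\sigma\norm ss$,
\[
\norm{\nabla f(x+s)}\le\norm{g+Bs}+\eta\le2\sigma h^2+\eta<\eps .
\]
Moreover, $\lambda_{\min}(H(x+s))\ge-\sigma h-\eta/h\ge-\frac54\sigma h\ge-\sqrt{\sigma\eps}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:path}}]
Since $f$ is bounded below, all large times are late, so each phase ends. Its length $t$ is on schedule and $t+1$ is late, which gives $f(x_{t+1})>f(x_t)-\eps h/12$. If the penalty is increased, then $t$ is accurate and the stopping test has failed. Lemma~\ref{l:step} forces $\sigma<8\kappa$ before the increase. Thus $\sigma<32\kappa$ and $h>\sqrt{\eps/(96\kappa)}>r_*/10$ throughout.

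Each phase satisfies $f(x_t)\le f(x_0)-t\eps h/12$, and the next one starts at $x_t$. Summing gives $\sum th\le12\ell$, and hence $\sum t\le120K$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:phases}}]
A radius assigned in a phase of length $t$ lies between $h$ and $Rh\le th$. By Lemma~\ref{l:path} it lies in $[r_*/10,12\ell]$. All such radii belong to one geometric sequence of ratio $2$, so at most $L$ values occur. Each value $r$ satisfies $\tau(r)/r\le10N/\ell$. For $r\ge r_*$ this follows from Eq.~\ref{eq:NJ}, and for smaller $r$ from $\tau(r)\le\tau(r_*)$. Lemma~\ref{l:radii} now gives $\sum_i1/\rho_i\le20LN/\ell$.

We sort the phases into three kinds.

(i) \emph{The last phase, and those that increase $\sigma$.} As $\sigma<32\kappa$, there are at most $4+\log_4(\kappa/\sigma_0)$ of them. Every phase of length $0$ is of this kind, because time $0$ is accurate. At most $120K$ phases have positive length, so $P$ has a deterministic bound.

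(ii) \emph{Phases that apply a certificate.} These have positive length. If $K<J+1$, there are at most $120(J+1)$ of them. Otherwise $r_0:=\ell/(J+1)\ge r_*$, and Eq.~\ref{eq:NJ} gives $\nu(r_0)\le J$. At most $12(J+1)$ phases have $th>r_0$. Each of the others assigns a radius $r\le r_0$. By Lemma~\ref{l:radii}, each such value is assigned at most $\nu(r)\le J$ times. In both cases there are at most $120(J+1)+LJ$ phases of this kind.

(iii) \emph{All remaining phases.} Here $t$ is inaccurate and no ancestor has a certificate. By Lemma~\ref{l:dev}, each phase that starts is of this kind with conditional probability at most $1/2$. Their expected number is therefore at most $\E P/2$.

Adding the three counts and rearranging proves the claim.
\end{proof}

\subsubsection{Worst-case complexity}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}}]
A phase of length $t\ge1$ performs $2R\le2t$ iterations, and a phase of length $0$ performs one. Lemma~\ref{l:path} and item (i) above give the iteration bound. The guarantee on the output follows from the stopping test and $\sigma<32\kappa$.

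Since $R\le120K$, each phase makes $O(\vartheta)$ full passes. These cost $O(\vartheta nP)$ evaluations in total.

For the samples, consider an interval $(R',2R')$ with $R'\le R$ a power of two. For each $w\in\{1,2,4,\dots,R'/2\}$ it contains $R'/(2w)$ times $a$ with $w(a)=w$. By Eq.~\ref{eq:prob},
\begin{equation}\label{eq:round}
\sum_{R'<a<2R'}\sum_ip_{i,a}\le\frac{\gamma_{R'}\log_2R'}2\Big(R'h\sum_i\frac1{\rho_i}+n\Big).
\end{equation}
The prefactor is $O(\vartheta^{7/2})$. A phase has $O(\vartheta)$ such intervals, and their values $R'$ sum to at most $2t$. Lemmas~\ref{l:path} and~\ref{l:phases} therefore bound the sum of all $p_{i,a}$ over the run by $O(\vartheta^{9/2}(N+nP))$. The conditional expectation of $|S_a|$ is $\sum_ip_{i,a}$, and each sampled index costs at most two evaluations. Since $\E P=O(\vartheta(1+J))$, the expected total is $O(\vartheta^{11/2}(n+N+nJ))$.
\end{proof}

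\subsubsection{Particular classes}\label{app:classes}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:classes}}]
(a) Let $r_1=n^{1/4}\sqrt{\eps/\kappa_{\rm ms}}$. For $r\le r_1$, any set $S$ of undeleted indices has $\omega_S(r)\le\sqrt n\kappa_{\rm ms}r\le n\eps/r$. Thus $\nu(r)\le\tau(r)\le m$, and these scales contribute at most $mK$ to $N$ and $nm$ to $nJ$. Scales $r>r_1$ contribute at most $n\ell/r_1$ to each.

(b) Here $\omega_S(r)\le2\sqrt n\kappa_g$, so no set is $r$-rough for $r\le\sqrt n\eps/(2\kappa_g)$. Conclude as in (a).

(c) Put $\Sigma=\sum_i\kappa_i^{2/5}$, so that $N_{2/5}=\ell\,\Sigma^{5/4}/\sqrt{n\eps}$. We may assume $\Sigma>0$. Define
\begin{equation}\label{eq:rho0}
\rho_i^\circ:=\sqrt{n\eps}\;\Sigma^{-1/4}\kappa_i^{-2/5}\in(0,\infty],\qquad\text{so that}\qquad\sum_i1/\rho_i^\circ=N_{2/5}/\ell .
\end{equation}
If $\rho_i^\circ\ge r$, then $\kappa_i^{8/5}\le(n\eps)^2/(r^4\Sigma)$. Any set $S$ of such indices has
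\[
\omega_S(r)^2\le r^2\sum_{i\in S}\kappa_i^2\le(n\eps/r)^2,
\]
and is not $r$-rough. Hence $\tau(r)\le|\{i:\rho_i^\circ<r\}|\le rN_{2/5}/\ell$, which gives $N\le N_{2/5}$.

An $r$-rough set satisfies $\sum_{i\in S}\kappa_i^{2/5}\ge(\sum_{i\in S}\kappa_i^2)^{1/5}>(n\eps/r^2)^{2/5}$. Therefore $\nu(r)\le(rN_{2/5}/\ell)^{4/5}$, and
\[
\min\{\nu(r),\ell/r\}^{9/5}\le\nu(r)(\ell/r)^{4/5}\le N_{2/5}^{4/5}.\qedhere
\]
\end{proof}

\paragraph{Known constants.}
If the $\kappa_i$ are given, initialize $\rho_i$ by rounding $\rho_i^\circ$ down to the grid $h\,2^{\mathbb Z}$, keeping infinite values. A certificate $(\rho,S)$ would be a $(\rho/2)$-rough set of indices with $\rho_i^\circ\ge\rho$, which we have just excluded. So the radii never change and there are no phases of kind (ii), which gives $\E P=O(\vartheta)$. Since $\sum_i1/\rho_i\le2N_{2/5}/\ell$, Eq.~\ref{eq:round} yields $\widetilde O(n+N_{2/5})$ expected evaluations.

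\subsection{Lower bounds}\label{app:lower}

\subsubsection{Construction}

Let $k\ge1$, and let $b^1,\dots,b^k\in\R^n$ be unit vectors with entries $b_{ij}:=b^j_i\ge0$. Put $d_0=\lceil128\log(20k(nk+1))\rceil$. In this section $x=(x_1,\dots,x_k)$ denotes a splitting into blocks $x_j\in(\R^{d_0})^n$. Let $v_{ij}\in(\R^{d_0})^n$ be supported on the $i$-th factor, with independent uniform entries $\pm d_0^{-1/2}$ there. For fixed $j$ these vectors are orthonormal, so $\theta_j:=\sum_ib_{ij}v_{ij}$ is a unit vector. Define
\[
\psi(y):=\frac{y}{\sqrt{1+\norm y^2}},\qquad u_j:=\langle\theta_j,\psi(x_j)\rangle,\qquad u_0:=1 .
\]
Fix a smooth function $G$ with $G=0$ on $(-\infty,1/4]$, $G=1$ on $[1/2,\infty)$ and $0\le G'\le8$. Set
\begin{align}
\phi_i(x)&:=-\sum_{j=1}^kG(u_{j-1})\,b_{ij}\big(b_{ij}+\langle v_{ij},\psi(x_j)\rangle\big)+\frac{\norm x^2}{128n},\label{eq:phi}\\
\Phi(x)&:=\sum_i\phi_i(x)=-\sum_{j=1}^kG(u_{j-1})(1+u_j)+\frac{\norm x^2}{128}.\notag
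\end{align}
We refer to the data $(b_{ij},v_{ij})_{i\le n}$ as \emph{link} $j$.

\begin{lemma}[Properties of the chain]\label{l:chain}
There are absolute constants $C_0\ge1$ and $c_1=2^{-16}/C_0$ such that the following holds. Let $r\ge r_*$, $k\le c_1\ell/r$, $\Lambda=256C_0r$ and $f_i(x):=128n\eps\Lambda\,\phi_i(x/\Lambda)$. Then A\ref{a:cont} holds, and
\begin{align}
\norm{H_i(x)-H_i(y)}&\le\frac{n\eps}{2r}\,\max_jb_{ij}\,\min\Big\{1,\frac{\norm{x-y}}r\Big\},\label{eq:ind}\\
\Big(\sum_i\norm{H_i(x)-H_i(y)}^2\Big)^{1/2}&\le\frac{n\eps}{2r^2}\norm{x-y}.\label{eq:ms}
\end{align}
Moreover, $\norm{\nabla f(\Lambda x)}\ge2\eps$ whenever $u_k(x)<1/2$.
\end{lemma}

\begin{proof}
\emph{Smoothness.} The first three derivatives of $\psi$ are bounded independently of the dimension. Indeed, $\psi(y)$ is a projection of $z/\norm z$ at $z=(y,1)$. This map is homogeneous of degree zero and commutes with rotations, and its derivative in three given directions can be computed in a subspace of dimension at most four.

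Hence the $j$-th term of Eq.~\ref{eq:phi} is $b_{ij}$ times a function of $(x_{j-1},x_j)$ whose second and third derivatives are bounded by an absolute constant. The terms with even $j$ act on disjoint blocks, as do those with odd $j$. Let $\delta_j$ be the norm of $x-y$ on the blocks used by term $j$. Then, for an absolute constant $C'\ge1$,
\[
\norm{\nabla^2\phi_i(x)-\nabla^2\phi_i(y)}\le C'\max_j\big(b_{ij}\min\{1,\delta_j\}\big).
\]
Take $C_0=\sqrt2C'$. Rescaling gives Eq.~\ref{eq:ind}. Bounding the squared maximum by a sum, and using $\sum_ib_{ij}^2=1$ and $\sum_j\delta_j^2\le2\norm{x-y}^2$, gives Eq.~\ref{eq:ms}. The same argument applies to $\Phi$, with all weights equal to one. It shows that $H$ is Lipschitz with constant $\eps/(2r^2)\le\kappa$.

\emph{Gap.} We have $\Phi(0)\le0$ and $\Phi\ge-2k$. So the gap of $f$ is at most $256\eps\Lambda k\le\Delta$.

\emph{Gradient.} It suffices to show $\norm{\nabla\Phi(x)}\ge1/64$. Let $j\ge1$ be the first index with $u_j<1/2$. Write $y=x_j$, $u=u_j$ and $\zeta=\sqrt{1+\norm y^2}$. Since $G(u_{j-1})=1$,
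\[
\nabla_{x_j}\Phi=-\alpha\Big(\frac{\theta_j}\zeta-\frac{uy}{\zeta^2}\Big)+\frac y{64},
\qquad\alpha:=1+G'(u)(1+u_{j+1})\in[1,17],
\]
where $\alpha:=1$ if $j=k$. If $\zeta\le8$, consider
\[
-\langle\nabla_{x_j}\Phi,\theta_j\rangle=\frac{\alpha(1-u^2)}\zeta-\frac{\zeta u}{64}.
\]
For $0\le u<1/2$ this is at least $3/32-1/16=1/32$. For $-1<u<0$ it is at least $(1-u^2+|u|)/64\ge1/64$. If $\zeta>8$, then
\[
\Big\langle\nabla_{x_j}\Phi,\frac y{\norm y}\Big\rangle\ge\frac{\norm y}{64}-\frac{\alpha}{\zeta^3}\ge\frac{\sqrt{63}}{64}-\frac{17}{512}>\frac1{64}.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of the chain]\label{l:game}
On the random problem of Lemma~\ref{l:chain}, an algorithm with $Q$ evaluations succeeds with probability at most $3/10$ in each of the following cases.
\begin{enumerate}
\item[(A)] Every $b^j$ equals $m^{-1/2}$ on the same set of $m$ indices, and $Q\le km/64$.
\item[(B)] The $b^j$ have disjoint supports of total size at most $n/2$, their entries are rearranged by one uniformly random permutation, and $Q\le kn/4096$.
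\end{enumerate}
\end{lemma}

\begin{proof}
Fix the random seed of the algorithm, and work with the unscaled functions. We run the algorithm against a simulator that has a current link $j$, initially $1$, and a set $I$, initially empty. All earlier links have been revealed.

On a query $(i,x)$, the simulator reveals $(b_{ij},v_{ij})$ and adds $i$ to $I$. It answers according to Eq.~\ref{eq:phi} with the terms after the $j$-th removed. This answer depends only on revealed data. If now $\sum_{i\in I}b_{ij}^2>1/64$, the link is \emph{completed}: the simulator reveals all of it, moves to the next link and empties $I$. The simulation stops if link $k$ is completed.

Consider a query point, or the output, that is chosen while link $j$ is current. Let $l\ge j$. The revealed vectors contribute at most $1/8$ to $u_l$. Given the history and all weights, the unrevealed vectors contribute a sum of independent signs whose squared coefficients add up to at most $1/d_0$. By Hoeffding's inequality, this sum reaches $1/8$ with probability at most $e^{-d_0/128}$. There are at most $k(Q+1)\le k(nk+1)$ pairs of a point and a link. So, except with probability $1/20$, all these $u_l$ are below $1/4$.

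On that event the removed terms vanish near every query point, and the simulated answers are the true ones. If link $k$ is also not completed, the output has $u_k<1/4$ and fails by Lemma~\ref{l:chain}. It remains to show that link $k$ is completed with probability at most $1/4$.

In case (A), each link takes more than $m/64$ queries, so link $k$ is never completed.

In case (B), call a link \emph{fast} if it is completed within $n/2048$ queries. Consider one of the first $n/2048$ queries to link $j$. At least $n/4$ indices lie outside $I$ and outside the earlier supports. Given the history, their weights $b_{ij}$ are exchangeable, and their squares sum to at most one. Other indices add nothing to $\sum_{i\in I}b_{ij}^2$. So the query increases this sum by at most $4/n$ in expectation. By Markov's inequality, link $j$ is fast with probability at most $64\cdot4/2048=1/8$. Completing all links within $kn/4096$ queries requires more than $k/2$ fast links. By Markov's inequality again, this has probability at most $1/4$.
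\end{proof}

\subsubsection{Proof of Theorem~\ref{t:lower}}

The chain has dimension $knd_0$ with $k\le K$, and unused coordinates can be added freely. It is enough to prove the bound for each term separately.

\emph{The term $n$.} On $\R$, let every component equal $\eps^2x^2/\Delta$. Add $\pm2n\eps x$ to one of them, with index and sign chosen uniformly. The gap is $\Delta$ and all Hessians are constant, so this problem belongs to every class in the theorem. The two signs have disjoint sets of solutions. With $Q\le n/4$, the special index is evaluated with probability at most $1/4$, so the success probability is at most $5/8<2/3$. Hence $Q>n/4$. This also covers each case below in which the chosen $k$ is zero, since the term in question is then $O(n)$.

\emph{Part (i), the term $nJ$.} Choose $r\ge r_*$ with $\min\{\nu(r),\ell/r\}\ge J/2$, and let $k=\lfloor c_1J/2\rfloor$. Then $k\le c_1\ell/r$ and $k\le\nu(r)/2\le n/2$. Use case (B) with distinct coordinate vectors $b^j$. By Eq.~\ref{eq:ms}, the chain has no rough sets at scales up to $r$. At larger scales, its cover and packing numbers are at most $k\le\nu(r)\le\tau(r)$, because only $k$ components are not quadratic. So it belongs to the class, and $Q>kn/4096$.

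\emph{Part (i), the term $N$.} We first show that every problem satisfies
\begin{equation}\label{eq:split}
\nu(Mr)\ge\min\{\tau(r),M^2/4\}\qquad\text{for }M\ge2 .
\end{equation}
Let $T$ be the set of all $i$ such that $\{i\}$ is $Mr$-rough. If $|T|\ge\tau(r)$, we are done. Otherwise some $r$-rough set $S$ avoids $T$. Let $x,y$ witness its roughness. The numbers $(Mr\norm{H_i(x)-H_i(y)}/(n\eps))^2$, $i\in S$, are each at most $1$ and sum to more than $M^2$. Group them greedily into sets with sums in $(1,2]$, leaving a remainder of at most $1$. This gives more than $(M^2-1)/2\ge M^2/4$ disjoint $Mr$-rough sets, which proves Eq.~\ref{eq:split}.

Now assume $N>0$, and choose $r\ge r_*$ with $\tau(r)\ell/r\ge N/2$. Use case (A) with $m=\tau(r)$ and $k=\lfloor c_1\ell/r\rfloor$. By Eq.~\ref{eq:ind}, an $Mr$-rough set of the chain contains more than $4m/M^2$ of its $m$ non-quadratic components. There is no such set for $M\le2$. For $M>2$, the cover number of the chain is at most $m\le\tau(Mr)$. Its packing number is at most $\min\{m,M^2/4\}\le\nu(Mr)$, by Eq.~\ref{eq:split}. So it belongs to the class, and $Q>km/64\ge c_1N/256$ when $k\ge1$.

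\emph{Part (ii), known order.} Assume $\kappa_1\ge\dots\ge\kappa_n$, and choose $m$ to maximize $m\kappa_m^{2/5}$. Then $\sum_i\kappa_i^{2/5}\le(1+\log n)\,m\kappa_m^{2/5}$. Put $r=(n\eps/(\sqrt m\kappa_m))^{1/2}$, which is at least $r_*$ because $\kappa\ge m\kappa_m/n$. Use case (A) on the first $m$ indices, with $k=\lfloor c_1\ell/r\rfloor$. By Eq.~\ref{eq:ind}, their Hessians are $\kappa_m$-Lipschitz and all others are constant. Thus $Q>km/64$, and
\[
\frac{m\ell}r=\frac{\ell\,(m\kappa_m^{2/5})^{5/4}}{\sqrt{n\eps}}\ge\frac{N_{2/5}}{(1+\log n)^{5/4}} .
\]

\emph{Part (ii), unknown order.} By the definition of $J_{\rm Lip}$, there are $r\ge r_*$ with $\ell/r\ge J_{\rm Lip}/2$ and at least $J_{\rm Lip}/2$ disjoint sets $S$ with $(\sum_{i\in S}\kappa_i^2)^{1/2}>n\eps/r^2$. Let $k=\lfloor c_1J_{\rm Lip}/2\rfloor$, and let $S_1,\dots,S_k$ be the smallest of these sets. They are at most half of the sets, so their total size is at most $n/2$. Let $b^j$ be the vector $(\kappa_i)_{i\in S_j}$, normalized and extended by zero. By Eq.~\ref{eq:ind}, each $H_i$ is $\kappa_i$-Lipschitz before the permutation is applied. Case (B) gives $Q>kn/4096$. \hfill$\square$

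\paragraph{Lipschitz gradients.}
Take $\kappa_i=\Delta=1$ and $\eps=1/n$ in the known-order construction. Then $m=n$ and $r=n^{-1/4}$, so $\Omega(n^{9/4})=\Omega(n^{3/4}\eps^{-3/2})$ evaluations are needed. The derivative bounds in the proof of Lemma~\ref{l:chain} give $\norm{\nabla^2\phi_i}=O(n^{-1/2})$, and hence $\norm{H_i}=O(n^{-1/4})$. A Lipschitz condition on the gradients therefore cannot yield a general bound of $n+\widetilde O(\sqrt n\,\eps^{-3/2})$, which would be $\widetilde O(n^2)$ here.

\end{document}
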